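# SHARP BOUNDS ON THE LEAST AND GREATEST NUMBERS OF SOLUTIONS TO THE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $N(A,q)$ count the solutions of the linear complementarity problem with a real $n\times n$ matrix $A$ and right-hand side $q$. It is shown that every $A$ satisfies
$$\min_{q\ne0}N(A,q)\le\beta_n:=\binom{n-1}{\lfloor n/2\rfloor}\sim\frac{2^n}{\sqrt{2\pi n}},$$
and that for all sufficiently large $n$ an explicit nondegenerate matrix attains this bound. Tamir's bound was $2^{n-1}-1$, for nondegenerate $A$ and $n\ge2$.

For nondegenerate $A$ we also obtain a sharp trade-off between the least and greatest numbers of solutions. If $\lfloor n/2\rfloor\le k\le n-1$ and every nondegenerate $q$ has at least $\binom{n-1}{k}$ solutions, then no $q$ has more than $\sum_{i\le k}\binom ni$. Both bounds follow from a comparison of the solution counts with the size and boundary of a single hereditary family of sets.

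---

For a real $n\times n$ matrix $A$ and $q\in\mathbb R^n$, the linear complementarity problem $(q,A)$ asks for vectors $x,y$ with
$$y=Ax+q,\qquad x\ge0,\quad y\ge0,\quad x'y=0. \tag{1}$$
The matrix $A$ is *nondegenerate* if none of its principal minors vanishes, and is a *Q-matrix* if (1) is solvable for every $q$. The vector $q$ is *nondegenerate* if $x+y>0$ for every solution of (1). (See [2] for the general theory.)

Let $N(A,q)$ be the number of solutions and $R(A)$ the set of degenerate vectors. We consider
$$N_*(A)=\min_{q\ne0}N(A,q),\qquad N_0(A)=\min_{q\notin R(A)}N(A,q),\qquad N^*(A)=\max_qN(A,q).$$
Since $0\in R(A)$, we have $N_*\le N_0\le N^*$. The first two numbers measure how many times the complementary cones cover the space, with and without the degenerate vectors taken into account.

We prove that $N_0(A)\le\beta_n$ for every $A$ (Theorem 5), and that the largest value of $N_*(A)$ is exactly $\beta_n$ when $n$ is sufficiently large (Theorem 10). For nondegenerate matrices of any order we find the maximum of every nonnegative linear combination of $N_0$ and $N^*$ (Theorems 5 and 7). We do the same for $N^*$ together with the solution counts at the $n$ negative unit vectors (Theorem 3).

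The problem comes from Tamir [14]. For nondegenerate $A$ he proved that $N_*(A)\le2^{n-1}-1$ when $n\ge2$, and that $N^*(A)\le2^n-1$ when $A$ is a Q-matrix. An example of Censor [1] attains the second bound. From a $3\times3$ matrix of Murty [10], Tamir also built matrices with $N_0(A)\ge2^{\lfloor n/3\rfloor}$.

Later work has centered on the degree of $A$, a signed count of solutions whose absolute value is at most $N_0(A)$. Matrices of high degree were constructed by Howe and Stone [6, 7], Švarc [12, 13], Morris [9] and Stewart [11], and Morris also gave upper bounds on the degree. The existence of matrices with $N_0(A)\ge\beta_n$, and the use of diagonal-plus-rank-one matrices as examples, belong to this line of work and are not claimed here.

Results on the degree do not, however, settle Tamir's problem in either direction. Solutions of opposite signs cancel, so an upper bound on the degree does not bound $N_*$. Solutions also merge at degenerate vectors, so $N_*$ can be smaller than the absolute value of the degree. We shall see that the symmetric rank-one example with $N_0=\beta_n$ has $N_*\le(\frac34+o(1))\beta_n$.

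Our upper bounds come from totally isotropic subspaces of a symmetric bilinear form. This use of isotropy is borrowed from the work of Eisenbud and Levine [3] on smooth maps, although the form is a different one. Its expression (3) below resembles the fan displacement rule of Fulton and Sturmfels [5].

Write $[n]=\{1,\dots,n\}$. Let $e_j$ be the $j$th unit vector, $e_S=\sum_{j\in S}e_j$ and $e=e_{[n]}$. For $a\in\mathbb R^n$ put $a(S)=a'e_S$. We abbreviate $S\cup\{j\}$ to $S+j$, and set $\binom dl=0$ unless $0\le l\le d$.

For $S\subseteq[n]$, the complementary matrix $C_S$ has $i$th column $-Ae_i$ if $i\in S$ and $e_i$ otherwise. Its columns generate the complementary cone $K(S)$. We call $S$ a *basis* of a solution $(x,y)$ if $y_i=0$ for $i\in S$ and $x_i=0$ for $i\notin S$. Every solution has a basis, and $(q,A)$ has a solution with basis $S$ exactly when $q\in K(S)$.

The set $R(A)$ lies in finitely many hyperplanes through the origin. Moreover,
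$$N(A,q)\ge\#\{S: C_S\text{ is nonsingular and }C_S^{-1}q>0\}, \tag{2}$$
with equality for $q\notin R(A)$, because $K(S)\subseteq R(A)$ whenever $C_S$ is singular. For each $S$, the condition in (2) is open in $(A,q)$.

We use one standard fact about degree [2, Section 6.1]. Let $\Phi:\mathbb R^n\to\mathbb R^n$ agree with a nonsingular linear map on each closed orthant, and let $p$ lie outside the images of the coordinate hyperplanes. Then the sum of the signs of the Jacobian determinant over $\Phi^{-1}(p)$ is independent of $p$. This sum is $\deg\Phi$. In particular, it vanishes if the image of $\Phi$ lies in a closed half-space.

Suppose that $A$ is nondegenerate. Let $G_S$ have $i$th column $A'e_i$ if $i\in S$ and $e_i$ otherwise. Then $\det G_S$ is a principal minor of $A$, hence nonzero. For $u\in\mathbb R^n$, the $i$th entry of $u'G_S$ is $(Au)_i$ if $i\in S$ and $u_i$ otherwise. Splitting $z=z^+-z^-$ into its positive and negative parts, define
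$$\Phi_{S,T}(z)=G_Sz^+-G_Tz^-,\qquad b(S,T)=\deg\Phi_{S,T}.$$

For $P\subseteq[n]$ let $O_P$ be the orthant on which $z_i\ge0$ for $i\in P$ and $z_i\le0$ for $i\notin P$. On $O_P$ the map $\Phi_{S,T}$ has matrix $G_{(S\cap P)\cup(T\setminus P)}$. Call $p$ *generic* if none of the vectors $G_J^{-1}p$, $J\subseteq[n]$, has a zero coordinate. For generic $p$,
$$b(S,T)=\sum_{P\subseteq[n]}\chi_P\big((S\cap P)\cup(T\setminus P)\big), \tag{3}$$
where $\chi_P(J)=\operatorname{sgn}\det G_J$ if $G_J^{-1}p\in O_P$, and $\chi_P(J)=0$ otherwise.

**Lemma 1:** Let $A$ be nondegenerate.

(a) $b(S,T)=b(T,S)$ and $b(S,S)=\pm1$.

(b) If $S$ and $T$ are bases of different solutions of the same problem $(q,A)$, then $b(S,T)=0$.

(c) If $j\notin S\cup T$, then $b(S+j,T+j)-b(S+j,T)-b(S,T+j)+b(S,T)=0$.

(d) If $-e_j\in K(S)$ and $j\notin T$, then $b(S,T+j)=b(S,T)$.

**Proof:**

(a) We have $\Phi_{T,S}(z)=-\Phi_{S,T}(-z)$, so these maps have the same degree. The map $\Phi_{S,S}$ is linear and nonsingular.

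(b) Let the solutions be $(x,y)$ and $(\bar x,\bar y)$, respectively, and put $u=\bar x-x\ne0$. Then $Au=\bar y-y$. The $i$th entry of $u'G_S$ is $\bar y_i$ for $i\in S$ and $\bar x_i$ for $i\notin S$, so $u'G_S\ge0$. In the same way $u'G_T\le0$. Hence $u'\Phi_{S,T}(z)\ge0$ for all $z$, and the degree is zero.

(c) Use the same $p$ in all four instances of (3). A term with $j\in P$ is unchanged when $j$ is added to $T$. A term with $j\notin P$ is unchanged when $j$ is added to $S$. Thus the alternating sum vanishes term by term.

(d) Let $(x,y)$ solve $(-e_j,A)$ with basis $S$. Then $x\ge0$, $Ax=y+e_j\ge0$ and $x\ne0$. Consequently $x'G_J\ge0$ for every $J$, and all entries of $x'G_S$ other than the $j$th are zero.

Choose a generic $p$ with $x'p>0$. If $j\notin P$ and $z\in O_P$, then $z_j^+=0$, so
$$x'\Phi_{S,J}(z)=-x'G_Jz^-\le0\qquad\text{for every }J.$$
The terms of (3) with $j\notin P$ therefore vanish for both $b(S,T)$ and $b(S,T+j)$. The terms with $j\in P$ are the same in the two sums. ∎

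A family $\mathcal D$ of subsets of $[n]$ is *hereditary* if it contains all subsets of its members. For such a family put
$$\eta_j(\mathcal D)=\#\{S\in\mathcal D:S+j\notin\mathcal D\}=|\mathcal D|-2\,\#\{S\in\mathcal D:j\in S\}.$$
Let $\Omega_j$ be the complement of the union of those complementary cones that do not contain $-e_j$. It is an open neighborhood of $-e_j$.

**Theorem 2:** For every nondegenerate $n\times n$ matrix $A$ there is a hereditary family $\mathcal D$ of subsets of $[n]$ such that
$$N^*(A)\le|\mathcal D|,\qquad N(A,q)\le\eta_j(\mathcal D)\quad\text{for all }j\in[n],\ q\in\Omega_j .$$

**Proof:**

Extend $b$ to a symmetric bilinear form on the real vector space freely generated by the subsets of $[n]$, and let $V$ be the quotient by its radical. The induced form on $V$ is nonsingular. Let $v_S$ be the image of $S$, and put
$$r=\dim V,\qquad U_j=\operatorname{span}\{v_{T+j}-v_T:j\notin T\}.$$
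By Lemma 1(c), the form vanishes on $U_j\times U_j$.

Given $q$, choose one basis $S$ for each solution of $(q,A)$. By Lemma 1(a) and (b), the Gram matrix of the corresponding vectors $v_S$ is diagonal with entries $\pm1$. They therefore span a subspace $Y$ of dimension $N(A,q)$ on which the form is nonsingular. In particular $N(A,q)\le r$.

If $q\in\Omega_j$, each chosen basis satisfies $-e_j\in K(S)$, so Lemma 1(d) gives $U_j\subseteq Y^\perp$. The form is nonsingular on $Y^\perp$, and a totally isotropic subspace of a nonsingular space has at most half its dimension. Hence
$$N(A,q)\le r-2\dim U_j\qquad(q\in\Omega_j). \tag{4}$$

The vectors $u_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}v_T$ span $V$, since they are obtained from the $v_S$ by an invertible triangular transformation. Pairing $T$ with $T+j$ shows that $u_S\in U_j$ whenever $j\in S$. Extracting a linear basis of $V$ from the $u_S$, we get a family $\mathcal D$ with
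$$|\mathcal D|=r,\qquad \#\{S\in\mathcal D:j\in S\}\le\dim U_j\quad(j\in[n]). \tag{5}$$

Among all families satisfying (5), take one that minimizes $\sum_{S\in\mathcal D}|S|$. It is hereditary, for otherwise a member could be replaced by a missing proper subset. The theorem now follows from (4) and (5). ∎

The next result shows that Theorem 2 loses nothing in linear estimates with nonnegative coefficients.

**Theorem 3:** Let $\lambda\ge0$ and $a\in\mathbb R^n$, $a\ge0$. If $A$ is nondegenerate and $q^j\in\Omega_j$ for each $j$, then
$$\lambda N^*(A)+\sum_{j=1}^na_jN(A,q^j)\le\sum_{S\subseteq[n]}\big(\lambda+a([n])-2a(S)\big)^+. \tag{6}$$
For every such $\lambda$ and $a$, some nondegenerate $A$ gives equality with $q^j=-e_j$.

**Proof:**

By Theorem 2 the left side is at most
$$\lambda|\mathcal D|+\sum_ja_j\eta_j(\mathcal D)=\sum_{S\in\mathcal D}\big(\lambda+a([n])-2a(S)\big),$$
which proves (6).

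For equality, let $\mathcal D$ be the hereditary family $\{S:2a(S)\le\lambda+a([n])\}$. By the last identity, it suffices to find a nondegenerate $A$ with $N^*(A)\ge|\mathcal D|$ and $N(A,-e_j)\ge\eta_j(\mathcal D)$ for all $j$.

Put $w=2a/(\lambda+a([n])+\delta)$. For small $\delta>0$ we have $w(S)<1$ on $\mathcal D$ and $w(S)>1$ off $\mathcal D$. The matrix $A=ew'-I$ has principal minors $(-1)^{|S|}(1-w(S))\ne0$. For each $S\in\mathcal D$, the vector $x=e_S/(1-w(S))$ gives a solution of $(e,A)$. If also $S+j\notin\mathcal D$, then
$$t=\frac{w_j}{w(S+j)-1}>1,$$
and $x=te_S+(t-1)e_j$, $y=t(e-e_{S+j})$ solve $(-e_j,A)$. In both cases different sets $S$ give different solutions. ∎

To remove the nondegeneracy assumption from the bound on $N_0$, we need a perturbation that moves each $-e_j$ into the interior of sufficiently many cones.

**Lemma 4:** For every real $n\times n$ matrix $A$ there is a nondegenerate $n\times n$ matrix $\tilde A$ with $N(\tilde A,-e_j)\ge N_0(A)$ for all $j$.

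**Proof:**

Choose $p$ outside a finite union of hyperplanes through the origin that contains $R(A)$. Then $-e_j+\epsilon p\notin R(A)$ for all small $\epsilon>0$. Let $\mathcal F_j$ consist of the sets $S$ for which $C_S$ is nonsingular and $C_S^{-1}(-e_j+\epsilon p)>0$ for all small $\epsilon>0$. The signs of these coordinates are constant for small $\epsilon>0$, so equality in (2) gives $|\mathcal F_j|\ge N_0(A)$.

For small $\delta>0$ put $H=I-\delta pe'$ and $A_\delta=H^{-1}(A+\delta pe')$. The complementary matrices of $A_\delta$ are $H^{-1}(C_S-\delta pe')$, and those with $S\in\mathcal F_j$ are nonsingular. For such an $S$ set
$$u=-C_S^{-1}e_j\ge0,\qquad v=C_S^{-1}p,\qquad \epsilon=\frac{\delta(1+e'u)}{1-\delta e'v}.$$
When $\delta$ is small, $\epsilon$ is small and positive, so $u+\epsilon v>0$. Also
$$(C_S-\delta pe')(u+\epsilon v)=-e_j+\delta p=-He_j.$$

Thus, for one sufficiently small $\delta$ and all $j$, every $S\in\mathcal F_j$ satisfies the condition in (2) for $(A_\delta,-e_j)$. These conditions persist for $\tilde A=A_\delta+\theta I$ with $\theta$ small, and $\tilde A$ is nondegenerate for all but finitely many $\theta$. ∎

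From now on write $s_k=\sum_{i=0}^k\binom ni$.

**Theorem 5:** (a) Every real $n\times n$ matrix satisfies $N_*(A)\le N_0(A)\le\beta_n$.

(b) Let $A$ be nondegenerate, $\lfloor n/2\rfloor\le k\le n-1$, and $\max\{0,2k-n\}\le\lambda\le2k+2-n$. Then
$$\lambda N^*(A)+nN_0(A)\le\lambda s_k+n\binom{n-1}{k}. \tag{7}$$
In particular, $N_0(A)\ge\binom{n-1}k$ implies $N^*(A)\le s_k$, and $N^*(A)\ge s_k$ implies $N_0(A)\le\binom{n-1}k$.

**Proof:**

Take $a=e$ in (6), with $k$ and $\lambda$ as in (b). Since
$$(n-2i)\binom ni=n\left[\binom{n-1}i-\binom{n-1}{i-1}\right],$$
the right side of (6) equals
$$\sum_{i=0}^k(\lambda+n-2i)\binom ni=\lambda s_k+n\binom{n-1}k.$$
Choosing $q^j\in\Omega_j\setminus R(A)$ gives (7). The two implications follow with $\lambda=2k+2-n>0$.

For (a), apply the same computation to the matrix $\tilde A$ of Lemma 4, with $q^j=-e_j$, $k=\lfloor n/2\rfloor$ and $\lambda=0$. ∎

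The intervals for $\lambda$ in (b) cover $[0,n]$. For $\lambda\ge n$, the same choice in (6) gives $\lambda N^*+nN_0\le\lambda2^n$, which is attained by $A=-I$. The case $k=n-1$ of (b) recovers the bound $N^*\le2^n-1$ for nondegenerate Q-matrices. At the other end, a nondegenerate matrix of odd order with $N_0=\beta_n$ never has more than $2^{n-1}$ solutions.

We turn to matrices attaining these bounds. Call the sets $\{1,2\},\{3,4\},\dots$ contained in $[n]$ *pairs*. Define the matrix $E$ by $(Ex)_i=x_{i-1}$ for even $i$ and $(Ex)_i=0$ for odd $i$. For $\lfloor n/2\rfloor\le k\le n-1$ and $0\le\epsilon<1/n$, put
$$A_{k,\epsilon}=\frac1\kappa ee'-I+\epsilon E,\qquad\kappa=k+\tfrac12 .$$
For $n=3$, the matrix $3A_{1,0}$ is Murty's example.

Fix $q$. Let $X$ be the set of triples $(x,y,t)$ with
$$x+y=te+q+\epsilon Ex,\qquad x\ge0,\quad y\ge0,\quad x'y=0, \tag{8}$$
and put $\gamma(x,y,t)=e'x-\kappa t$. The solutions of $(q,A_{k,\epsilon})$ correspond one to one to the zeros of $\gamma$ on $X$.

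Given $S$ and $t$, the linear equation in (8) has exactly one solution with $y_i=0$ on $S$ and $x_i=0$ off $S$. With $\sigma_i=t+q_i$, this solution satisfies
$$x_i+y_i=\begin{cases}\sigma_i+\epsilon\sigma_{i-1}&\text{if }i\text{ is even and }i-1\in S,\\ \sigma_i&\text{otherwise,}\end{cases} \tag{9}$$
$$\gamma=\sum_{i\in S}\sigma_i+\epsilon\sum_{\text{pairs }\{i-1,i\}\subseteq S}\sigma_{i-1}-\kappa t. \tag{10}$$
The $n$ expressions in (9) are strictly increasing affine functions of $t$. Let $t_S$ be the largest of their zeros. The values $t\ge t_S$ give a ray $L_S$, and $X$ is the union of these $2^n$ rays.

Call the initial points of the rays *corners*. For a corner $z=(x,y,t)$ define
$$F=\{i:x_i>0\},\qquad Z=\{i:x_i=y_i=0\},\qquad d=|Z|-1\ge0,\qquad l=k-|F|.$$
Let $\nu(z)$ be the number of zeros of $\gamma$ on the union of the rays starting at $z$. Finally, put
$$g(d,l)=2\min\Big\{\sum_{i<l}\binom di,\ \sum_{i>l}\binom di\Big\}.$$

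**Lemma 6:** The matrix $A_{k,\epsilon}$ is nondegenerate. For every $q$, summation over the corners gives
$$N(A_{k,\epsilon},q)=\sum_z\nu(z),\qquad\binom{n-1}k=\sum_z\binom{d(z)}{l(z)}. \tag{11}$$
Furthermore,
$$\nu(z)=\begin{cases}1&\text{if }\gamma(z)=0,\\[2pt] \binom dl+2\sum_{i<l}\binom di&\text{if }\gamma(z)>0,\\[2pt] \binom dl+2\sum_{i>l}\binom di&\text{if }\gamma(z)<0.\end{cases} \tag{12}$$
In the last two cases $\nu(z)\ge\binom dl+g(d,l)$, and all the solutions counted have $x+y>0$.

**Proof:**

The slope of (10) in $t$ is $|S|-\kappa$ plus a number in $[0,\frac12)$. It is therefore negative for $|S|\le k$ and positive for $|S|>k$.

Suppose that $x$ vanishes off $S$ and $y=A_{k,\epsilon}x$ vanishes on $S$. With $q=0$ and $t=e'x/\kappa$, equations (9) and (10) hold and $\gamma=0$. The slope is nonzero, so $t=0$ and $x=0$. This proves nondegeneracy.

A point of $X$ that is not a corner has $x+y>0$ and lies on just one ray. A corner lies on exactly those $L_S$ with $F\subseteq S\subseteq F\cup Z$, and is the initial point of each. This gives the first identity in (11). It also shows that the intervals $\{S:F\subseteq S\subseteq F\cup Z\}$ partition the subsets of $[n]$.

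For the second identity, sum $(-1)^{k-|S|}$ over all $S$ with $|S|\le k$, first directly and then interval by interval. In both computations use
$$\sum_{i\le l}(-1)^{l-i}\binom{d+1}i=\binom dl,$$
which holds for every integer $l$.

If $\gamma(z)=0$, the rays from $z$ contain no other zero. If $\gamma(z)>0$, there is one zero on each ray of negative slope and none on the others. The number of such rays is $\sum_{i\le l}\binom{d+1}i$. If $\gamma(z)<0$, the corresponding number is $\sum_{i>l}\binom{d+1}i$. Pascal's rule turns these expressions into (12). ∎

**Theorem 7:** For $\lfloor n/2\rfloor\le k\le n-1$ and $0\le\epsilon<1/n$,
$$N_0(A_{k,\epsilon})=\binom{n-1}k,\qquad N^*(A_{k,\epsilon})=s_k.$$
Thus (7) and the bound $N_0\le\beta_n$ are attained for every $n$.

**Proof:**

If $q$ is nondegenerate, no corner has $\gamma=0$, and Lemma 6 gives at least $\binom{n-1}k$ solutions. For $q=e$, all the rays start at $(0,0,-1)$, where $\gamma=\kappa>0$, so there are $s_k$ solutions. Theorem 5(b) supplies the reverse inequalities. ∎

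Theorem 7 does not determine $N_*$. To see the difficulty, let $n\ge4$, $k=\lfloor n/2\rfloor$, $\epsilon=0$ and
$$q=e_{\{4,\dots,n\}}-\frac{k-1}\kappa e.$$
There is one corner for each $F\subseteq\{4,\dots,n\}$, with $d=2$ and $\gamma=1-l$. By (12), $\nu=\binom2l$ except when $l=1$, in which case $\nu=1$. Hence
$$N(A_{k,0},q)=\beta_n-\binom{n-3}{k-1}=\big(\tfrac34+o(1)\big)\beta_n .$$

We show that, for large $n$, a small positive $\epsilon$ removes this loss at every nonzero $q$. The first of two preparatory lemmas says that no loss arises when many coordinates of $q$ are minimal.

**Lemma 8:** Let $k=\lfloor n/2\rfloor$. If $q\ne0$ and at least 16 coordinates of $q$ equal $\min_iq_i$, then $(q,A_{k,0})$ has at least $\beta_n$ solutions with $x+y>0$.

**Proof:**

All corners have $t=-\min_iq_i$ and the same set $Z$, namely the set of minimal coordinates. Thus $d\ge15$. There is one corner for each $F\subseteq[n]\setminus Z$. Put $m=n-1-d$. If $m=0$, the only corner has $\gamma=-\kappa t\ne0$, and Lemma 6 applies. Assume that $m\ge1$.

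At a corner, $\gamma=\sum_{i\in F}\sigma_i-\kappa t$, where $\sigma_i>0$ off $Z$. The sets $F$ with $\gamma=0$ therefore form an antichain $\mathcal A$, and the LYM inequality [8] gives $\sum_{F\in\mathcal A}\binom m{|F|}^{-1}\le1$. Put
$$h_i=\binom mi\left[\binom d{k-i}+g(d,k-i)\right]\qquad(0\le i\le m).$$
Let $f$ maximize $h_f$, and set $l=k-f$. By Lemma 6, the number of solutions with $x+y>0$ is at least
$$\sum_ih_i-\sum_{F\in\mathcal A}\frac{h_{|F|}}{\binom m{|F|}}\ \ge\ \sum_{i\ne f}h_i\ \ge\ \beta_n-\binom mf\binom dl+\binom m{\bar f}g(d,k-\bar f) \tag{13}$$
for any $\bar f\in\{0,\dots,m\}$ other than $f$.

Take $\bar f=f-1$ if $f>m/2$, and $\bar f=f+1$ otherwise. In both cases $\binom m{\bar f}\ge\frac12\binom mf$. It remains to prove that $g(d,k-\bar f)\ge2\binom dl$.

Let $\mu=\binom d{\lfloor d/2\rfloor}$. The ratio $\mu/2^d$ is nonincreasing in $d$, and $5\binom{15}7=32175<2^{15}$. So $5\mu\le2^d$, and
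$$\sum_{i\ge\lfloor d/2\rfloor+2}\binom di\ \ge\ 2^{d-1}-\tfrac32\mu\ \ge\ \mu.$$

Note that $(d+m)/2\le k\le(d+m+1)/2$. If $f>m/2$, then $l\le d/2$, so both sums in the definition of $g(d,l+1)$ are at least $\binom dl$. If $f\le m/2$, then $l\ge d/2$, and the same estimate gives
$$g(d,l-1)=g(d,d-l+1)\ge2\binom dl.$$
In either case the right side of (13) is at least $\beta_n$. ∎

The second lemma exploits the terms of (10) that come from pairs. We use Erdős's theorem [4]: if $c_1,\dots,c_u$ are nonzero reals, then at most $\binom u{\lfloor u/2\rfloor}\le2^u/\sqrt u$ of their $2^u$ subset sums equal any given number.

**Lemma 9:** There is an absolute constant $m_0$ with the following property. Let $W$ be a union of pairs with $|W|=m\ge m_0$, and let $f$ be an integer with $|f-m/2|\le45$. Suppose that
$$\varphi(P)=c+\sum_{i\in P}\sigma_i+\sum_{\text{pairs }\pi\subseteq P}\mu_\pi\qquad(P\subseteq W),$$
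where $c$ and the $\sigma_i$ are real and all $\mu_\pi>0$. Then $\varphi$ vanishes on at most one eighth of the $f$-element subsets of $W$.

**Proof:**

Form $B=\lfloor m/4\rfloor$ disjoint blocks, each made of two pairs. Apart from $c$, the function $\varphi$ is a sum of separate contributions from the blocks and from the leftover pair, if there is one.

In a block such as $\{1,2\}\cup\{3,4\}$, the contributions of $\{1,2\}$ and $\{3,4\}$ have a larger sum than those of $\{1,3\}$ and $\{2,4\}$. We can therefore select in each block two 2-element subsets with different contributions. Call a block *active* for $P$ if its intersection with $P$ is one of the two selected subsets.

Group together the $f$-element sets that have the same active blocks and agree outside them. A group with $u$ active blocks has $2^u$ members. On this group, $\varphi$ is a constant plus a subset sum of $u$ nonzero numbers. If $u\ge256$, Erdős's theorem shows that $\varphi$ vanishes on at most $1/16$ of the group.

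The number of subsets of $W$, of any size, with fewer than 256 active blocks is
$$2^m\sum_{u<256}\binom Bu\Big(\frac18\Big)^u\Big(\frac78\Big)^{B-u}.$$
The sum decays exponentially in $m$. On the other hand, $\binom mf\sim2^m\sqrt{2/(\pi m)}$ uniformly for $|f-m/2|\le45$. For large $m$, the sets with fewer than 256 active blocks thus make up at most another $1/16$ of the $f$-element sets. ∎

**Theorem 10:** There is an $n_0$ such that, for every $n\ge n_0$ and all sufficiently small $\epsilon>0$ (depending on $n$),
$$N_*(A_{\lfloor n/2\rfloor,\epsilon})=\beta_n.$$
Consequently, for $n\ge n_0$,
$$\max_A\ \min_{q\ne0}N(A,q)=\binom{n-1}{\lfloor n/2\rfloor},$$
whether $A$ ranges over all real $n\times n$ matrices or only over the nondegenerate ones.

**Proof:**

Let $n\ge n_0=m_0+31$ and $k=\lfloor n/2\rfloor$. By Theorem 5, only the lower bound needs proof. Suppose that it fails. Since $N(A,q)$ is unchanged by positive scaling of $q$, there are positive numbers $\epsilon_r\to0$ and vectors $q^r\to\bar q$ of norm one with
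$$N(A_{k,\epsilon_r},q^r)<\beta_n .$$
Let $\bar Z$ be the set of minimal coordinates of $\bar q$.

If $|\bar Z|\ge16$, Lemma 8 gives $\beta_n$ sets satisfying the condition in (2) for $(A_{k,0},\bar q)$. That condition is open, which is a contradiction. Hence $|\bar Z|\le15$.

As $r\to\infty$, each $t_S$ tends to $-\min_i\bar q_i$. By (9) we may fix $r$ so large that, for $(\epsilon,q)=(\epsilon_r,q^r)$, every corner satisfies
$$\sigma_i>0\quad\text{and}\quad x_i+y_i>0\qquad(i\notin\bar Z).$$
Every corner then has $Z\subseteq\bar Z$ and $d\le14$. Let $W$ be the union of the pairs disjoint from $\bar Z$, so that $|W|\ge n-31\ge m_0$.

Put two corners in the same class if they have the same $t$, the same $x_i$ and $y_i$ for all $i\notin W$, and the same value of $f=|F\cap W|$. The numbers $d$ and $l$ are constant on a class.

Given a corner and any $f$-element set $P\subseteq W$, apply (9) with the same $t$ and with $S=(F\setminus W)\cup P$. The coordinates outside $W$ do not change, and $x_i+y_i>0$ on $W$. The result is a corner of the same class. A corner is determined by $t$ and $F$, so the class is indexed in this way by all the $f$-element subsets of $W$. By (10), the values of $\gamma$ on the class have the form required in Lemma 9, with $\mu_{\{i-1,i\}}=\epsilon\sigma_{i-1}>0$.

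We claim that the average of $\nu$ over each class is at least $\binom dl$. If $\binom dl\le1$, this holds for each corner by (12). Otherwise $1\le l\le d-1\le13$. Then $f=k-l-|F\setminus W|$ lies between $k-44$ and $k$, so $\big|f-|W|/2\big|\le45$. By Lemma 9, at least seven eighths of the class have $\gamma\ne0$. Also
$$g(d,l)\ge2\min\left\{\binom d{l-1},\binom d{l+1}\right\}\ge\frac2d\binom dl\ge\frac17\binom dl.$$
Each corner with $\gamma\ne0$ therefore has $\nu\ge\frac87\binom dl$, and the claim follows.

Summing over the classes and using (11), we obtain $N(A_{k,\epsilon},q)\ge\beta_n$. This contradiction completes the proof. ∎

We close by noting that the bounds on $N_0$ and $N^*$ in Theorem 5 are attained in every dimension, whereas $N_*=\beta_n$ has been shown to be attainable only for $n\ge n_0$. No attempt has been made to reduce $n_0$, and we leave open which smaller orders admit a matrix with $N_*(A)=\beta_n$.
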